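# Honest Confidence Bands for the Functional Envelope Linear Model with Unknown Dimensions

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Confidence bands for envelope models usually treat the selected envelope dimensions as known. We determine the cost of not knowing them in function-on-function regression with fully observed Gaussian curves. Given upper bounds $S$ and $T$ on the dimensions of the response and predictor envelopes, and a bound on the norm of the regression operator, we construct a band with finite-sample coverage for all predictor curves and time points at once. Coverage requires no known basis, eigengap or minimal signal strength.

We study the width at a new random predictor curve, under a fixed model with predictor envelope dimension $t$, regularly spaced predictor eigenvalues of order $j^{-\alpha}$ and distinct response eigenvalues, with $\log T=o(\log n)$. If $T=t$, the half-width is $O_P(n^{-1/2})$. If $T>t$ and $\alpha>2$, the half-width at time $u$ is $(T-t)\sigma_S(u)\log n/(\alpha\sqrt n)$ to first order, where $\sigma_S(u)$ is explicit, and no uniformly valid interval has a smaller constant. If $T>t$ and $\alpha\le2$, it is $n^{-(\alpha-1)/2+o(1)}$, and no uniformly valid simultaneous band has a better exponent. Without a bound on $t$, every uniformly valid interval is polynomially wider.

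**KEYWORDS** Confidence band; Covariance operator; Function-on-function regression; Order determination; Post-selection inference

## 1. Introduction

An envelope model gains efficiency by placing the regression coefficients in a reducing subspace of a covariance matrix. Cook, Li, and Chiaromonte (2010) introduced the idea for responses, Cook, Helland, and Su (2013) developed it for predictors, and Cook and Zhang (2015) combined the two. Su, Li, and Cook (2023) carried the combined model over to the regression

$$Y=BX+\epsilon \tag{1}$$

of one random function on another. In their eigen-sparse functional envelope linear model (FELM), the range of $B$ lies in the span of $s$ eigenfunctions of the error covariance $\Sigma_\epsilon$, and the range of $B^*$ lies in the span of $t$ eigenfunctions of the predictor covariance $\Sigma_X$. They choose $(s,t)$ by BIC and obtain bands for the mean response that are much narrower than those of the full regression.

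Those bands assume that the envelopes lie in the span of finitely many known functions, and they treat the selected dimensions as true. Consistent selection does not justify the second step uniformly in the parameters (Leeb and Pötscher 2005). For functional data the difficulty is greater. An overlooked component can be any of infinitely many eigenfunctions, most of which cannot be estimated from $n$ curves.

In this article we find how much of the envelope gain a valid band can keep. We assume only $s\le S$, $t\le T$ and a bound on the norm of $B$. We require coverage under every such Gaussian model, a property called honesty (Li 1989). The table summarizes the results under Assumption 1 below, in which the eigenvalues of $\Sigma_X$ decay regularly at rate $j^{-\alpha}$. The bound $T$ may grow as $n^{o(1)}$.

| Bound on the predictor dimension | Half-width at a new curve |
|---|---|
| $T=t$ | $O_P(n^{-1/2})$ |
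| $T>t$, with $\alpha>2$ | $(T-t)\,\sigma_S(u)\,\dfrac{\log n}{\alpha\sqrt n}$, with optimal constant |
| $T>t$, with $1<\alpha\le2$ | $n^{-(\alpha-1)/2+o(1)}$, with optimal exponent for simultaneous bands |
| None | at least of order $n^{-(\alpha-1)/(2\alpha)}$ |

Here $\sigma_S(u)$ is the largest standard deviation at time $u$ that the material part of the error can have when the response envelope is enlarged to dimension $S$. Thus the predictor envelope improves the rate, and the response envelope improves the constant. For a Brownian predictor, $\alpha=2$, and any fixed valid bound $T$ gives width $n^{-1/2+o(1)}$, against at least $n^{-1/4}$ with no bound.

The main tool is a finite-sample confidence set for an eigenfunction that is valid for every injective covariance operator. It shows that a FELM is sparse in the sample Karhunen–Loève basis, up to an error that can be bounded from the data. The band then accounts for every sparsity pattern that the data do not exclude, in the spirit of Berger and Boos (1994).

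Earlier work on an unknown envelope dimension includes consistent selection (Zhang and Mai 2018) and bootstrapped weighted estimators (Eck and Cook 2017; Eck 2020). Its guarantees are asymptotic, at a fixed finite-dimensional parameter. Crambes and Mas (2013) and Dette and Tang (2024) develop asymptotic inference for (1) under smoothness conditions.

The closest optimality results concern linear functionals of a vector that is sparse in a known basis (Cai and Low 2004; Cai and Guo 2017). They show that honest length depends on the assumed sparsity, and they suggest the order in the second row of the table. Here the basis is unknown and infinite. To our knowledge, the finite-sample band, the exact constant and the transition at $\alpha=2$ are new. All proofs are in the Appendix.

## 2. Functional Envelope Linear Model and Honest Bands

Let $X$ be a centered Gaussian element of an infinite-dimensional separable Hilbert space $\mathcal H_X$. Let $\epsilon$ be an independent centered Gaussian process on $[0,1]$ with continuous paths, viewed as an element of $\mathcal H_Y=L^2[0,1]$. We assume that $\Sigma_X$ and $\Sigma_\epsilon$ are injective. The operator $B$ maps $\mathcal H_X$ into $C[0,1]$, and we put $\|B\|_\infty=\sup_{\|x\|\le1}\|Bx\|_\infty$. We observe $n$ independent copies $(X_k,Y_k)$ from (1). Unknown means are treated at the end of Section 5.

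The response envelope $\mathcal E(B;\Sigma_\epsilon)$ is the smallest reducing subspace of $\Sigma_\epsilon$ that contains the range of $B$. The predictor envelope $\mathcal E(B^*;\Sigma_X)$ is defined likewise. Their dimensions are $s$ and $t$. By Theorem 2 of Su, Li, and Cook (2023), $\mathcal E(B;\Sigma_\epsilon)=\mathcal E(B;\Sigma_Y)$.

**Definition 1.** For $S,T\ge1$ and $L>0$, let $\mathcal F(S,T,L)$ be the class of these models with $s\le S$, $t\le T$ and $\|B\|_\infty\le L$. Fix $\delta\in(0,1)$. A data-dependent upper limit $U(x,u)$ is *honest* if, under every model in the class,

$$P\{Bx(u)\le U(x,u)\ \text{ for all } x\in\mathcal H_X,\ u\in[0,1]\}\ge1-\delta. \tag{2}$$

It is *pointwise honest* if $P\{Bx(u)\le U(x,u)\}\ge1-\delta$ for each $x$, each $u$ and every model in the class.

On the event in (2), the two-sided band $[-U(-x,u),\,U(x,u)]$ covers $Bx(u)$ for all $x$ and $u$. Our construction takes $T$ and $L$ finite, and allows $S=\infty$. Coverage needs no further assumption. Widths are evaluated at a model of the following kind.

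**Assumption 1.** The true model is fixed, with $s,t<\infty$. The eigenvalues of $\Sigma_Y$ are distinct. The eigenvalues $\tau_j$ of $\Sigma_X$ satisfy $\tau_j-\tau_{j+1}\asymp j^{-\alpha-1}$ for some $\alpha>1$.

This is a two-sided form of the spacing condition of Hall and Horowitz (2007), and it implies $\tau_j\asymp j^{-\alpha}$. Let $(\tau_j,\psi_j)$ and $(\lambda_i,\phi_i)$ be the eigenpairs of $\Sigma_X$ and $\Sigma_Y$. Under Assumption 1, the envelopes are spanned by the eigenfunctions indexed by

$$I=\{i:B^*\phi_i\ne0\},\qquad J=\{j:B\psi_j\ne0\}.$$

For $i\notin I$, the pair $(\lambda_i,\phi_i)$ is also an eigenpair of $\Sigma_\epsilon$. Let $P_C$ project onto $\operatorname{span}\{\phi_i:i\in C\}$, and define

$$\sigma_S^2(u)=\sup\big\{\operatorname{var}[(P_C\epsilon)(u)]:\ C\supseteq I \text{ finite},\ |C|\le S\big\}. \tag{3}$$

This is the material error variance at $u$ plus the $S-s$ largest of the numbers $\lambda_i\phi_i(u)^2$, $i\notin I$. By Mercer's theorem, $\sigma_\infty^2(u)=\operatorname{var}[\epsilon(u)]$.

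In asymptotic statements $\delta$, $L$ and $S$ are fixed, $T$ may depend on $n$, and the true model belongs to $\mathcal F(S,T,L)$.

## 3. From Population to Sample Eigenfunctions

Let $(\hat\tau_j,\hat\psi_j)$, $j\le n$, be the nonzero eigenpairs of $\hat\Sigma_X=n^{-1}\sum_kX_k\otimes X_k$, in decreasing order, and set $\hat\tau_{n+1}=0$. For $A\subseteq\{1,\dots,n+1\}$, let $\hat P_A$ project onto $\operatorname{span}\{\hat\psi_j:j\in A,\ j\le n\}$.

Fix $p\in(0,1)$. Let $m=\lceil n/2\rceil$ and $c_l=2\log\{4l(l+1)/p\}$, and let $a$ be the $p/2$ quantile of $\chi^2_{n-m+1}$. For $j\le n+1$ and $\eta>0$, define

$$K_j(\eta)=\frac{72(\hat\tau_j+\hat\tau_m)}{a}\sum_{l=1}^n c_l\max_{\hat\tau_{l+1}\le y\le\hat\tau_l}\frac{y}{(y-\hat\tau_j)^2+\eta^2}. \tag{4}$$

Let $\hat\Pi_j(\eta)$ be the spectral projection of $\hat\Sigma_X$ onto the eigenvalues, including zero, at distance at least $\eta$ from $\hat\tau_j$. Put

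$$\mathcal V_j=\{v:\ \|v\|\le1,\ \ \|\hat\Pi_j(\eta)v\|^2\le K_j(\eta)\text{ for all }\eta>0\}.$$

**Theorem 1.** For every $n$, every injective $\Sigma_X$ and every fixed unit eigenfunction $\psi$ of $\Sigma_X$,

$$P(\psi\in\mathcal V_1\cup\dots\cup\mathcal V_{n+1})\ge1-p.$$

The theorem allows tied eigenvalues and eigenfunctions of arbitrarily high index. Its proof starts from the decomposition used by Paul (2007) and Nadler (2008) for spiked covariances. The form of (4) resembles the limiting eigenvector overlaps of Ledoit and Péché (2011).

Now take $p=\delta/(5T)$ and define the seminorms

$$\varrho_j(x)=\sup_{v\in\mathcal V_j}|\langle v,x-\hat P_{\{j\}}x\rangle|,\qquad R_A(x)=L\sqrt T\,\max_{j\in A}\varrho_j(x),$$

with $R_\emptyset=0$ and $R^X=R_{\{1,\dots,n+1\}}$. Each $\varrho_j(x)$ is the value of a convex program in $n+1$ variables.

If $S<\infty$, apply the same construction to $Y_1,\dots,Y_n$, with $S$ in place of $T$. This gives sample eigenfunctions $\hat\phi_i$ and a seminorm $R^Y$ on $\mathcal H_Y$.

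## 4. Order Determination

The least squares coefficient of the $j$th predictor score is the function

$$\hat b_j=\frac1{n\hat\tau_j}\sum_{k=1}^n\langle X_k,\hat\psi_j\rangle Y_k=B\hat\psi_j+\frac{e_j}{\sqrt{n\hat\tau_j}}. \tag{5}$$

Given the predictors, $e_1,\dots,e_n$ are an orthogonal transformation of the errors. They are therefore independent copies of $\epsilon$.

Assume $n\ge\log_2(5/\delta)$. Let $k_0$ be the least integer with $P\{\mathrm{Bin}(n,1/2)\ge k_0\}\le\delta/5$, and let $\hat M$ be the $k_0$th smallest of the $\|Y_k\|_\infty$. Put

$$q(p)=\hat M\{1+1.5\sqrt{2\log(1/p)}\},\qquad q_0=q\Big(\frac{\delta}{5T}\Big),\qquad q_j=q\Big(\frac{\delta}{5j(j+1)}\Big)\quad(j\ge1).$$

The components that the data show to be material are

$$\hat J=\big\{j\le n:\ \|\hat b_j\|_\infty>R^X(\hat\psi_j)+q_j/\sqrt{n\hat\tau_j}\big\},$$

$$\hat I=\big\{i\le n:\ |\langle\hat\phi_i,\hat b_j\rangle|>R^Y(\hat\phi_i)+q_j/\sqrt{n\hat\tau_j}\ \text{ for some } j\le n\big\}.$$

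If $S=\infty$, the set $\hat I$ is not used and statements about it are omitted.

**Theorem 2.**

(i) Under every model in $\mathcal F(S,T,L)$, $\ P(|\hat I|\le s,\ |\hat J|\le t)\ge1-\delta$.

(ii) Under Assumption 1, if $\log T=o(\log n)$, then $P(\hat I\supseteq I,\ \hat J\supseteq J)\to1$.

Thus $|\hat I|$ and $|\hat J|$ are lower confidence bounds for the dimensions. The band allows for further components that were not detected.

## 5. Confidence Band

Call $(A,C)$ admissible if

$$\hat J\subseteq A\subseteq\{1,\dots,n+1\},\quad |A|\le T,\qquad \hat I\subseteq C\subseteq\{1,\dots,n\},\quad |C|\le S.$$

For a time $u$, a set $C$ and an integer $l\ge0$, let

$$h=\sum_{i\le l,\ i\notin C}\hat\phi_i(u)\hat\phi_i,\qquad D(f)=f(u)-\langle h,f\rangle,\qquad w=1+\|h\|.$$

The functional $D$ evaluates a curve at $u$ after removing the leading components that $C$ declares immaterial. It satisfies $|D(f)|\le w\|f\|_\infty$. Writing $\hat x_j=\langle x,\hat\psi_j\rangle$, define

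$$U(x,u)=\min_{0\le l\le n}\ \max_{(A,C)}\Bigg[\sum_{j\in A,\,j\le n}\min\Big\{\hat x_jD(\hat b_j)+\frac{wq_0|\hat x_j|}{\sqrt{n\hat\tau_j}},\ wL|\hat x_j|\Big\}+wR_A(x)+\|x\|R^Y(h)\Bigg]. \tag{6}$$

The maximum is over admissible pairs, and equals $-\infty$ if there are none. If $S=\infty$, we use only $l=0$ and drop $C$ and the last term.

**Theorem 3.** For every $n\ge\log_2(5/\delta)$, the limit (6) is honest over $\mathcal F(S,T,L)$.

Let $X_{\rm new}$ be an independent copy of $X$. The length of the band at $(X_{\rm new},u)$, when it is nonempty, is at most $2H_n(u)$, where

$$H_n(u)=\max_{x=\pm X_{\rm new}}\{U(x,u)-Bx(u)\}.$$

**Theorem 4.** Suppose that Assumption 1 holds and $\log T=o(\log n)$. The following bounds hold uniformly in $u$.

(i) If $T=t$, then $H_n(u)\le O_P(n^{-1/2})$.

(ii) If $T>t$ and $\alpha>2$, then
$$H_n(u)\le\{\sigma_S(u)+o_P(1)\}\frac{(T-t)\log n}{\alpha\sqrt n}.$$

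(iii) If $T>t$ and $\alpha\le2$, then $H_n(u)\le O_P(n^{-(\alpha-1)/2+\omega})$ for every $\omega>0$.

The band does not use $s$, $t$ or $\alpha$. The constant in (ii) has a simple origin. About $n^{1/\alpha}$ predictor components have enough variance to matter. Each has a standardized score in the new curve and a standardized estimation error, and the largest of $n^{1/\alpha}$ products of two independent standard normal variables is about $(\log n)/\alpha$. Each unused dimension costs one such product.

If the means are unknown, Helmert contrasts turn $n+1$ observations into $n$ independent centered pairs. We have $E(Y\mid X=x)=\bar Y+B(x-\bar X)-\bar\epsilon$, and $\sqrt{n+1}\,\bar\epsilon$ is distributed as $\epsilon$. Hence $\bar Y(u)+U(x-\bar X,u)+q(\delta')/\sqrt{n+1}$ is an honest limit for the mean response at level $1-\delta-\delta'$.

## 6. Optimality

**Theorem 5.** Suppose that Assumption 1 holds, $\|B\|_\infty<L$, $T>t$ and $\sigma_S(u)>0$. Let $U_n$ be any pointwise honest limits over $\mathcal F(S,T,L)$. Put $\Delta_n=U_n(X_{\rm new},u)-BX_{\rm new}(u)$, and let $\omega>0$.

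(i) If $\log T=o(\log n)$, then
$$\liminf_n P\Big\{\Delta_n\ge(1-\omega)\sigma_S(u)\frac{(T-t)\log n}{\alpha\sqrt n}\Big\}\ge1-\delta.$$

(ii) There is $c>0$ such that $\liminf_nP(\Delta_n\ge c\,r_n)\ge1-\delta-\omega$ in each of these cases:

- (a) $U_n$ is honest in the sense of (2), and $r_n=n^{-(\alpha-1)/2}$;
- (b) $\alpha<2$, and $r_n=n^{1/(2\alpha)-3/4}$;
- (c) $T=\infty$, and $r_n=n^{-(\alpha-1)/(2\alpha)}$.

(iii) If $L=\infty$, then $P(\Delta_n=\infty)\ge1-\delta$ for every $n$.

The same statements hold for lower limits, by symmetry. They are bounds at the given model, so they also apply to procedures tailored to that model.

Parts (i) and (ii)(a) match Theorem 4(ii) and (iii). Part (ii)(b) shows that widths $n^{-1/2+o(1)}$ are impossible for $\alpha<2$ even for pointwise intervals. Parts (ii)(c) and (iii) show that neither $T$ nor $L$ can be dropped.

**Corollary 1.** Suppose that Assumption 1 holds, $\|B\|_\infty<L$ and $\sigma_S(u)>0$. If arbitrary limits $U_n$ satisfy $\Delta_n=o_P(n^{-1/2}\log n)$ at this model, then their smallest coverage probability, over $x$ and over $\mathcal F(S,t+1,L)$, tends to zero.

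This applies to any interval with root-$n$ consistent endpoints, whichever method selects its dimensions.

Some questions remain. The lower-order terms of (6) are conservative, and we have not studied its numerical performance. We do not determine the $n^{o(1)}$ factor for $\alpha\le2$, or the best rate of pointwise intervals for $\alpha<2$.

## Appendix: Proofs

We use the following known results.

- **(G1)** Let $\mathcal N$ be a continuous seminorm that is a supremum of linear functionals, each of variance at most $\sigma^2$ at $\epsilon$. If $M$ is the median of $\mathcal N(\epsilon)$, then $P\{\mathcal N(\epsilon)>M+\sigma y\}\le e^{-y^2/2}$ (Ledoux and Talagrand 1991, Section 3.1).
- **(G2)** $P(\|\epsilon+f\|_\infty<y)\le P(\|\epsilon\|_\infty<y)$ for fixed $f$ (Anderson 1955).
- **(G3)** For $n$ centered Gaussian observations with covariance $\Gamma$, and $y\ge1$, we have $\|\hat\Gamma-\Gamma\|\le C\|\Gamma\|(\sqrt z+z)$ with probability at least $1-e^{-y}$. Here $z=(\operatorname{tr}\Gamma/\|\Gamma\|+y)/n$ and $C$ is universal (Koltchinskii and Lounici 2017).
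- **(G4)** For $g\sim N(0,I_d)$, $\ P\{\operatorname{dist}(g,G)\ge y\}\le e^{-y^2/4}/P(g\in G)$ (Maurey 1991).
- **(G5)** For independent centered $V_j$ and $1\le p\le2$, $\ E|\sum V_j|^p\le2\sum E|V_j|^p$ (von Bahr and Esseen 1965).

We also use the root-$n$ consistency, up to sign, of sample eigenpairs at a fixed simple eigenvalue (Dauxois, Pousse, and Romain 1982). We write $\Sigma=\Sigma_X$ and $\hat\Sigma=\hat\Sigma_X$, and $1$ for the identity operator.

### A.1. Proof of Theorem 1

Let $\tau>0$ be the eigenvalue of $\psi$ and let $Q=1-\psi\otimes\psi$. The vector $\xi=(\langle X_k,\psi\rangle)_{k\le n}$ is $N(0,\tau I_n)$ and is independent of $QX_1,\dots,QX_n$.

Let $(\tau_l',\psi_l')$, $l\le n$, be the nonzero eigenpairs of $\Sigma'=Q\hat\Sigma Q$. The vectors $w_l=(\langle X_k,\psi'_l\rangle/\sqrt{n\tau_l'})_{k\le n}$ form an orthonormal basis of $\mathbb R^n$ that is independent of $\xi$. Hence the $\gamma_l=w_l^\top\xi/\sqrt\tau$ are independent standard normal variables, and

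$$\langle\psi,\hat\Sigma\psi\rangle=\frac\tau n\sum_l\gamma_l^2,\qquad r:=Q\hat\Sigma\psi=\sum_l\Big(\frac{\tau\tau_l'}n\Big)^{1/2}\gamma_l\psi_l'.$$

The Gram matrices of the $X_k$ and the $QX_k$ differ by $\xi\xi^\top$, so $\hat\tau_{l+1}\le\tau_l'\le\hat\tau_l$.

With probability at least $1-p$, we have $\gamma_l^2\le c_l$ for all $l$ and $\sum_{l\ge m}\gamma_l^2\ge a$. The rest of the argument is deterministic on this event.

Let $\nu$ be the spectral measure of $\psi$ for $\hat\Sigma$. It is a probability measure on $\{\hat\tau_1,\dots,\hat\tau_{n+1}\}$. Choose $j$ so that $\hat\tau_j$ is a median of $\nu$. For complex $z\notin[0,\infty)$, multiplication by $\hat\Sigma-z$ verifies that

$$F(z)(\hat\Sigma-z)^{-1}\psi=\psi-(\Sigma'-z)^{-1}r,\qquad F(z)=-z-\frac\tau n\sum_l\frac{z\gamma_l^2}{\tau_l'-z}. \tag{7}$$

First take $z=-\hat\tau_m$. The inner product of (7) with $\psi$ gives $F(z)\int(y+\hat\tau_m)^{-1}d\nu(y)=1$. The median property then gives $F(z)\le2(\hat\tau_j+\hat\tau_m)$. Since $\tau_l'\le\hat\tau_m$ for $l\ge m$, we also have $F(z)\ge\tau a/(2n)$. Therefore

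$$\tau/n\le4(\hat\tau_j+\hat\tau_m)/a.$$

Next take $z=\hat\tau_j+\mathrm i\eta$. Subtracting $\psi$ from both sides of (7) and taking norms gives

$$\kappa:=\int\Big|\frac{F(z)}{y-z}-1\Big|^2d\nu(y)=\frac\tau n\sum_l\frac{\gamma_l^2\tau_l'}{(\tau_l'-\hat\tau_j)^2+\eta^2}\le\frac{K_j(\eta)}{18}.$$

It remains to show that $\nu\{|y-\hat\tau_j|\ge\eta\}\le18\kappa$, and we may assume $\kappa<1/18$. Let $G=\{y\in\mathbb R:|F(z)/(y-z)-1|\le1/3\}$. Then $\nu(G^c)\le9\kappa<1/2$, so $G$ contains points $y_1\le\hat\tau_j\le y_2$.

For any $y,y'\in G$, the angle between $y-z$ and $y'-z$ is at most $2\arcsin(1/3)<\pi/4$. If $y\ge\hat\tau_j+\eta$, the angle between $y-z$ and $y_1-z$ is at least $\pi/4$, so $y\notin G$. Comparison with $y_2$ excludes $y\le\hat\tau_j-\eta$ in the same way. Thus $\nu\{|y-\hat\tau_j|\ge\eta\}\le9\kappa$, and $\psi\in\mathcal V_j$. ∎

### A.2. Proof of Theorems 2(i) and 3

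We intersect five events, each of probability at least $1-\delta/5$.

1. Apply Theorem 1 to an orthonormal eigenbasis of the predictor envelope. Let $A$ be the set of median indices chosen in its proof. Then $|A|\le t$, and $A$ depends only on the predictors. Each $\mathcal V_j$ is invariant under $1-\hat P_A$. So for $j\in A$ and $\psi\in\mathcal V_j$,
$$|\langle\psi,x-\hat P_Ax\rangle|=|\langle\psi-\hat P_A\psi,\ x-\hat P_{\{j\}}x\rangle|\le\varrho_j(x).$$
Since $B$ vanishes on the orthogonal complement of the envelope,
$$\|B(x-\hat P_Ax)\|_\infty\le R_A(x)\quad\text{for all }x. \tag{8}$$

2. If $S<\infty$, apply the same argument to an eigenbasis of $\mathcal E(B;\Sigma_Y)$. It gives a set $C$ with $|C|\le s$ such that
$$|\langle h,Bx\rangle|\le\|x\|R^Y(h)\quad\text{for all $x$ and all }h\perp\{\hat\phi_i:i\in C\}. \tag{9}$$

3. Let $M$ be the median of $\|\epsilon\|_\infty$. By (G2), $P(\|Y\|_\infty<M)\le1/2$. Hence $\hat M\ge M$ with probability at least $1-\delta/5$.

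4. The median of $|\epsilon(u)|$ is at most $M$, so the standard deviation of $\epsilon(u)$ is at most $1.5M$. Condition on the predictors and apply (G1). With $M$ in place of $\hat M$, this gives $\|e_j\|_\infty\le q_0$ for all $j\in A$, $j\le n$.

5. In the same way, $\|e_j\|_\infty\le q_j$ for all $j\le n$.

On the intersection, (5) and (8) with $x=\hat\psi_j$ show that $\hat J\subseteq A$. Likewise (9) with $h=\hat\phi_i$ shows that $\hat I\subseteq C$. This proves Theorem 2(i), and shows that $(A,C)$ is admissible.

For all $x$, $u$ and $l$,

$$Bx(u)=\sum_{j\in A,\,j\le n}\hat x_jD(B\hat\psi_j)+D\{B(x-\hat P_Ax)\}+\langle h,Bx\rangle.$$

By (5), (8), (9) and $\|B\|_\infty\le L$, each term is at most the corresponding term of (6). ∎

### A.3. Two Lemmas

Throughout this subsection Assumption 1 holds, $\omega>0$ is small, and $N=\lfloor n^{1-\omega}\rfloor$. Let $\hat Q=1-\hat P_{\{1,\dots,N\}}$. The first lemma is a relative perturbation bound in the manner of Jirak and Wahl (2020).

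**Lemma 1.** Let $\pi_j=C_1(\sqrt{\log n/n}+j\log n/n)$, with $C_1$ a large constant. With probability tending to one, uniformly in $j\le N$,

$$|\hat\tau_j-\tau_j|\le\pi_j\tau_j,\qquad\langle\hat\psi_j,\Sigma\hat\psi_j\rangle\le\{1+o(1)\}\hat\tau_j,$$

and also $\|\hat Q\Sigma\hat Q\|=O(\tau_N)$ and $\operatorname{tr}(\hat Q\Sigma)=O(N\tau_N)$. Moreover, $\sum_{l>N}\hat\tau_l=O_P(N\tau_N)$.

*Proof.* Let $W=|\Sigma-\tau_j|+\pi_j\tau_j$. The covariance $\Gamma$ of $W^{-1/2}X$ satisfies $\|\Gamma\|\le2/\pi_j$ and

$$\operatorname{tr}\Gamma\le\frac1{\pi_j}+\sum_{k\ne j}\frac{\tau_k}{|\tau_k-\tau_j|}\le\frac1{\pi_j}+O(j\log n).$$

Apply (G3) with $y=2\log n$ and take a union bound over $j\le N$. For large $C_1$ we obtain $\Sigma-W/2\le\hat\Sigma\le\Sigma+W/2$. Both bounds are increasing functions of $\Sigma$, so the max–min principle gives $|\hat\tau_j-\tau_j|\le\pi_j\tau_j/2$.

Next take $W=\Sigma+\tau_N$, for which $\|\Gamma\|\le1$ and $\operatorname{tr}\Gamma=O(N)=o(n)$. Then (G3) gives $\Sigma\le\{1+o(1)\}\hat\Sigma+o(\tau_N)$, which proves the second and third claims. The $k$th eigenvalue of $\hat Q\Sigma\hat Q$ is at most $\min\{O(\tau_N),\tau_k\}$, which proves the fourth. Finally, $\sum_{l>N}\hat\tau_l\le\sum_{l>N}\langle\psi_l,\hat\Sigma\psi_l\rangle$, and the right side has mean $O(N\tau_N)$. ∎

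**Lemma 2.** Let $x=X_{\rm new}$ and $\ell=\log(2T)=o(\log n)$. For each fixed $j$, $\ \varrho_j(x)=O_P(\sqrt{\ell/n})$. If $\alpha>2$, the same bound holds for $\max_j\varrho_j(x)$. If $\alpha\le2$, then $\max_j\varrho_j(x)=O_P(n^{-(\alpha-1)/2+\omega'})$ for every $\omega'>0$.

*Proof.* Take $\omega<\min\{1,\alpha-1\}/2$. The symbol $\lesssim$ hides factors that are $O_P(1)$ uniformly in all indices.

Given the data, $\hat x_k$ is normal with variance $\langle\hat\psi_k,\Sigma\hat\psi_k\rangle$. Lemma 1 and a union bound give, for $k\le N$,

$$\hat x_k^2\lesssim k^\omega\tau_k,\qquad\|x-\hat P_{\{1,\dots,k-1\}}x\|^2\lesssim k^{1+\omega}\tau_k. \tag{10}$$

We have $a\asymp n$ and $c_l\lesssim\ell\,l^\omega$. Since $n^\omega\lesssim N^{2\omega}$, Lemma 1 also gives

$$\sum_{l\le n}l^\omega\min(1,\hat\tau_l/\tau_d)\lesssim d^{1+2\omega}\qquad(d\le N). \tag{11}$$

Choose an integer $C_0$ such that $\tau_k\le\tau_j/4$ whenever $k\ge C_0j$. Put $j_*=\min(j,\lfloor N/C_0\rfloor)$, so that $\hat\tau_j+\hat\tau_m\lesssim\tau_{j_*}$. If $d\le j_*$ and $\eta\gtrsim\tau_d$, the fraction being maximized in (4) is $\lesssim\min(1,y/\tau_d)/\tau_d$. By (11),

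$$K_j(\eta)\lesssim\frac{\ell\,\tau_{j_*}d^{1+2\omega}}{n\tau_d}. \tag{12}$$

Let $v\in\mathcal V_j$. We split $\langle v,x-\hat P_{\{j\}}x\rangle$ into groups of coordinates $k$ and apply the Cauchy–Schwarz inequality to each group.

*Coordinates $k\le j_*/C_0$.* On a dyadic block $d\le k<2d$ we have $\hat\tau_k-\hat\tau_j\gtrsim\tau_d$. By (10) and (12), the block contributes $\lesssim(\ell\tau_{j_*}/n)^{1/2}d^{1+2\omega}$. The sum over blocks is

$$\lesssim(\ell\,\tau_{j_*}/n)^{1/2}j_*^{1+2\omega}. \tag{13}$$

If $j>j_*$, all remaining coordinates together contribute $\lesssim(N^{1+\omega}\tau_N)^{1/2}$ by (10). In that case

$$\varrho_j(x)\lesssim\sqrt\ell\,N^{(1-\alpha)/2+2\omega}. \tag{14}$$

From now on assume $j=j_*$.

*Coordinates $k\ge C_0j$, with the null space of $\hat\Sigma$.* Their eigenvalues are at distance $\gtrsim\tau_j$ from $\hat\tau_j$. By (10) and (12) with $d=j$, their contribution satisfies (13).

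*Coordinates $j/C_0<k<C_0j$.* Assumption 1 and Lemma 1 give

$$|\hat\tau_k-\hat\tau_j|\gtrsim\tau_j|k-j|/j\quad\text{when }|k-j|\ge r_0:=\max(1,C_2j\pi_j),$$

for a large constant $C_2$. Consider a shell $r\le|k-j|<2r$ with $r_0\le r\lesssim j$, and take $\eta\asymp\tau_jr/j$ below the distances in this shell.

In (4), the maxima with $j/C_0-1<l<C_0j$ sum to

$$\lesssim\frac{r\tau_j}{\eta^2}+\sum_{i\ge r}\frac{j^2}{\tau_ji^2}\lesssim\frac{j^2}{\tau_jr}.$$

Each of the other maxima is $\lesssim\min(1,\hat\tau_l/\tau_j)/\tau_j$, and (11) applies to them. Hence $K_j(\eta)\lesssim\ell j^{2+2\omega}/(nr)$. By (10), the shell contributes $\lesssim(\ell\tau_j/n)^{1/2}j^{1+3\omega/2}$. There are $O(\log2j)$ dyadic shells, so their total satisfies (13).

Coordinates with $0<|k-j|<r_0$ exist only if $r_0>1$. In that case $j\gtrsim\sqrt{n/\log n}$ and $r_0\lesssim j^2\log n/n\lesssim j^{2+\omega}/n$. They contribute $\lesssim(r_0j^\omega\tau_j)^{1/2}$, which also satisfies (13).

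Thus $\varrho_j(x)\lesssim(\ell/n)^{1/2}j^{1-\alpha/2+2\omega}$ for $j\le N/C_0$. Combining this with (14) and taking $\omega$ small proves the lemma. ∎

### A.4. Proof of Theorems 2(ii) and 4

Fix $k$. With probability tending to one, $\min_{j\ne k}|\hat\tau_j-\hat\tau_k|$ exceeds a constant $\eta>0$. By (4), $\max_jK_j(\eta)=O_P(\log n/n)$. The same argument applies to $Y$. Hence, for fixed $k$ and $i$,

$$R^X(\hat\psi_k)=O_P(\sqrt{T\log n/n}),\qquad R^Y(\hat\phi_i)=O_P(\sqrt{\log n/n}). \tag{15}$$

The thresholds in Section 4 therefore tend to zero at fixed indices. For $j\in J$ we have $\|\hat b_j\|_\infty\to\|B\psi_j\|_\infty>0$ in probability. For $i\in I$ there is $j\in J$ with $|\langle\hat\phi_i,\hat b_j\rangle|\to|\langle\phi_i,B\psi_j\rangle|>0$. This proves Theorem 2(ii).

For Theorem 4 we may thus assume that every admissible pair has $A\supseteq J$ and $C\supseteq I$. By symmetry it suffices to take $x=X_{\rm new}$.

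Fix a small $\omega>0$. If $S=\infty$ or $T=t$, take $l=0$ in (6). Otherwise, use Mercer's theorem to choose a fixed $l$ with $I\subseteq\{1,\dots,l\}$ and $\sup_u\sum_{i>l}\lambda_i\phi_i(u)^2\le\omega^2$.

The sample covariance kernel of $Y$ converges uniformly, by the law of large numbers in $C([0,1]^2)$. The eigenvalue equation then gives $\|\hat\phi_i-\phi_i\|_\infty=o_P(1)$ for $i\le l$, after a choice of signs. Let $D^\circ$ denote $D$ with $\phi_i$ in place of $\hat\phi_i$. Uniformly in $u$ and $C$,

$$w=O_P(1),\qquad|D(f)-D^\circ(f)|\le o_P(1)\|f\|_\infty.$$

Put $N_1=\lfloor n^{1/\alpha+\omega}\rfloor$, which is at most $N$ for small $\omega$. Let $A'=A\cap[1,N_1]$ and $\hat g_j=\hat x_j/\sqrt{\hat\tau_j}$. In the inner minimum of (6), use the first entry for $j\in A'$ and the second for the other $j$. By (5), the bracket in (6) is at most

$$D(B\hat P_{A'}x)+\frac1{\sqrt n}\sum_{j\in A'}\{\hat g_jD(e_j)+wq_0|\hat g_j|\}+wLT\max_{N_1<j\le n}|\hat x_j|+wR_A(x)+\|x\|R^Y(h). \tag{16}$$

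The following bounds are uniform in $u$, $A$ and $C$.

Since $A'\supseteq J$, we have $\|B(x-\hat P_{A'}x)\|_\infty=O_P(n^{-1/2})$. Since $C\supseteq I$, we have $\langle h,Bx\rangle=O_P(n^{-1/2})$. Hence the first term of (16) is $Bx(u)+O_P(n^{-1/2})$. By Lemma 1, the third term is $O_P(T\sqrt{\tau_{N_1}\log n})=o_P(T/\sqrt n)$.

If $T=t$, then $A=J$ and $h=0$. The second term of (16) is then $O_P(n^{-1/2})$, and so is the fourth by Lemma 2. This proves (i).

Now let $T>t$, so that $T\le(t+1)(T-t)$. Define

$$\mathcal N(f)=\sup_{u,C}\frac{|D^\circ(f)|}{\sigma_S(u)+\omega},$$

where $C$ ranges over sets containing $I$ with $|C|\le S$. By (3) and the choice of $l$, $\ \operatorname{var}D^\circ(\epsilon)\le\sigma_S^2(u)+\omega^2$. So (G1) gives $E\exp\{\theta\mathcal N(\epsilon)^2/2\}<\infty$ for every $\theta<1$.

Given the sample predictors, $\hat g_j$ is independent of $e_j$ and is normal with variance at most $1+o(1)$. Markov's inequality for exponential moments and a union bound give

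$$\max_{j\le N_1}|\hat g_j|\,\mathcal N(e_j)\le\max_{j\le N_1}\tfrac12\{\hat g_j^2+\mathcal N(e_j)^2\}\le\{1+o_P(1)\}\log N_1.$$

Both $\max_{j\le N_1}|\hat g_j|$ and $\max_j\|e_j\|_\infty$ are $O_P(\sqrt{\log n})$, and $q_0=o_P(\sqrt{\log n})$. Thus each of the at most $T-t$ summands in (16) with $j\notin J$ is at most

$$\{\sigma_S(u)+\omega\}(1/\alpha+\omega)\log n+o_P(\log n).$$

The summands with $j\in J$ are $o_P(\log n)$. The last term of (16) is $O_P(\sqrt{\log n/n})$ by (15).

By Lemma 2, the fourth term is $o_P(T\log n/\sqrt n)$ if $\alpha>2$. If $\alpha\le2$, it is $O_P(n^{-(\alpha-1)/2+\omega'})$ for every $\omega'>0$, because $T=n^{o(1)}$. As $\omega$ is arbitrary, (ii) and (iii) follow. ∎

### A.5. Proof of Theorem 5 and Corollary 1

Let $P_0$ be the law of the sample under the given model, and write $g_j=\langle x,\psi_j\rangle/\sqrt{\tau_j}$. For $x=X_{\rm new}$, the $g_j$ are independent standard normal variables. We may take $\omega$ small, and may lose a constant factor in it.

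Choose a finite $C\supseteq I$ with $|C|\le S$ for which the standard deviation $\sigma$ of $(P_C\epsilon)(u)$ is at least $(1-\omega)\sigma_S(u)$. Put

$$\zeta=(P_C\epsilon)(u)/\sigma,\qquad f=E(\zeta\epsilon).$$

The range of $P_C$ reduces $\Sigma_\epsilon$. Hence $f$ is a continuous function in that range, $f(u)=\sigma$, and $\epsilon-\zeta f$ is independent of $\zeta\sim N(0,1)$.

Replacing $B$ by $B+f\otimes v$ therefore keeps the response dimension at most $S$. It amounts to shifting each $\zeta_k$ by $\langle v,X_k\rangle$, at Kullback–Leibler cost $n\langle v,\Sigma v\rangle/2$. It raises the target $Bx(u)$ by $\sigma\langle v,x\rangle$.

**Part (i).** We use a sparse mixture, as in Ingster and Suslina (2003). Let

$$k=T-t,\qquad N_0=\lfloor n^{(1-\omega)/\alpha}\rfloor,\qquad d=\lfloor\sqrt{N_0}\rfloor,\qquad\mu^2=2(1-\omega)\log d.$$

The number of indices $j\le N_0$, $j\notin J$, with $g_j\ge\mu$ is binomial with mean $d^{1+\omega+o(1)}$. With probability tending to one, it is at least $kd$. Fix such an $x$, and form $k$ disjoint groups of $d$ such indices.

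Choose one index $j_b$ uniformly from each group, independently, and put

$$v=\frac\mu{\sqrt n}\sum_{b=1}^k\frac{\psi_{j_b}}{\sqrt{\tau_{j_b}}}.$$

Then $\|v\|^2\le k\mu^2/(n\tau_{N_0})\to0$, so the models with operator $B+f\otimes v$ lie in $\mathcal F(S,T,L)$ for large $n$. Each raises the target by at least

$$\Delta=\frac{k\sigma\mu^2}{\sqrt n}\ge\{(1-\omega)^3-o(1)\}\,\sigma_S(u)\frac{k\log n}{\alpha\sqrt n}.$$

We show that their mixture is close to $P_0$. Consider first a single group. Let $\xi_j\in\mathbb R^n$ hold the standardized sample scores on $\psi_j$, and let $\boldsymbol\zeta=(\zeta_1,\dots,\zeta_n)^\top$. The likelihood ratio is the average $\bar\Lambda$ of the $d$ variables

$$\Lambda_j=\exp\{\mu\,\xi_j^\top\boldsymbol\zeta/\sqrt n-\mu^2\|\xi_j\|^2/(2n)\}.$$

Given $\boldsymbol\zeta$, these are independent and identically distributed. Their conditional mean $\Lambda_0$ is the density ratio of $N(0,(1+\mu^2/n)I_n)$ to $N(0,I_n)$, so $E_0|\Lambda_0-1|=O(\mu^2/\sqrt n)$. For $p=1+\omega$,

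$$E_0\Lambda_j^p=\{1-p(p-1)\mu^2/n\}^{-n/2}=O(d^{\,\omega(1-\omega^2)}).$$

Applying (G5) conditionally gives $E_0|\bar\Lambda-\Lambda_0|^p=O(d^{-\omega^3})$. The total variation distance for one group is thus $O(n^{-c})$ for some $c>0$.

Now add the groups one at a time. Given the earlier indices, subtracting their signal from the responses reduces each step to the single-group case. The full mixture is therefore within $O(kn^{-c})=o(1)$ of $P_0$. Consequently,

$$\text{average coverage of }U_n(x,u)\text{ under the mixture}\ \le\ P_0\{U_n(x,u)\ge Bx(u)+\Delta\}+o(1).$$

For a pointwise honest limit the left side is at least $1-\delta$, and integration over $x$ proves (i). Under the hypothesis of Corollary 1, with $k=1$, the integral of the right side tends to zero. This proves the corollary.

**Part (ii)(a).** Let $d=C_3n$, with $C_3$ a large integer. By Assumption 1 there is a block of $d$ consecutive indices, of order $d$ and disjoint from $J$, whose eigenvalues lie in $[\tau_*,5\tau_*/4]$ with $\tau_*\asymp d^{-\alpha}$. Identify the span of its eigenfunctions with $\mathbb R^d$, and let $\Omega$ be the restriction of $\Sigma/\tau_*$ to it.

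For a unit vector $v\in\mathbb R^d$, let $P_v=v\otimes v$ and $Q_v=1-P_v$, and put

$$\Sigma_v=P_v\Sigma P_v+Q_v\Sigma Q_v,\qquad B_v=B+\theta f\otimes v, \tag{17}$$

where $\theta>0$ is fixed and $\theta\|f\|_\infty\le L-\|B\|_\infty$. Both $v$ and the $\psi_j$, $j\in J$, are eigenfunctions of $\Sigma_v$. Hence this model is in $\mathcal F(S,T,L)$.

Since $n\tau_*\to0$, its sample law is within $o(1)$ in total variation of the law under $(B,\Sigma_v)$. Let $\Lambda_v$ be the likelihood ratio of the latter law to $P_0$.

On the block, $\Sigma^{-1/2}\Sigma_v\Sigma^{-1/2}=1+\Gamma_v$, where

$$\Gamma_v=-(a_v\otimes b_v+b_v\otimes a_v),\qquad a_v=\Omega^{-1/2}v,\qquad b_v=\Omega^{-1/2}Q_v\Omega v,$$

and $\|\Gamma_v\|\le1/2$. A Gaussian integral gives $E_0\Lambda_v\Lambda_{v'}=\det(1-\Gamma_v\Gamma_{v'})^{-n/2}$.

Let $\Xi$ be the norm of the $2\times2$ matrix of inner products between $(a_v,b_v)$ and $(a_{v'},b_{v'})$. The operator $\Gamma_v\Gamma_{v'}$ has at most two nonzero eigenvalues, each of modulus at most $\min(\Xi^2,1/4)$. Hence

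$$E_0\Lambda_v\Lambda_{v'}\le\exp\{2n\min(\Xi^2,1/4)\}. \tag{18}$$

The entries of that matrix are bounded combinations of $\langle v,\Omega^iv'\rangle$, $i=-1,0,1$. For independent uniform $v,v'$, these are sub-Gaussian with variance parameter $O(1/d)$. For large $C_3$, the average of (18) is therefore $1+O(n/d)$. So the uniform mixture over $v$ is within $O(C_3^{-1/2})$ of $P_0$.

Put $\Delta=\theta\sigma\sqrt{d\tau_*}/3\asymp n^{-(\alpha-1)/2}$, and define the data-dependent set

$$G=\{x:U_n(x,u)<Bx(u)+\Delta\}.$$

Let $\mathcal A$ be the event that $G$ has probability at least $\omega$ under $N(0,\Sigma)$. Let $G_0\subseteq\mathbb R^d$ consist of the standardized block coordinates of the points of $G$. On $\mathcal A$, it has standard Gaussian measure at least $\omega$.

Write $v=g'/\|g'\|$ with $g'\sim N(0,I_d)$. Call $g'$ regular if $\|g'\|\ge\sqrt d/2$ and $\operatorname{dist}(g',G_0)<\sqrt d/10$. On $\mathcal A$, (G4) and a chi-squared tail bound show that the other $g'$ have Gaussian measure at most $2e^{-c_0d}/\omega$, for a universal $c_0>0$.

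If $g'$ is regular, some $x\in G$ satisfies

$$\langle v,x\rangle\ge\sqrt{\tau_*}\,\big(\|g'\|-\sqrt{5/4}\,\sqrt d/10\big)\ge\sqrt{d\tau_*}/3.$$

Then $B_vx(u)>U_n(x,u)$, and simultaneous coverage fails.

Coverage thus requires that $\mathcal A$ fails, or that $\mathcal A$ holds and $g'$ is not regular. Bound the probability of the second event by the Cauchy–Schwarz inequality, using $E_0\Lambda_v^2\le e^{n/2}$ from (18). Averaging (2) over $g'$ gives

$$1-\delta\le P_0(\mathcal A^c)+O(C_3^{-1/2})+e^{n/4}(2e^{-c_0d}/\omega)^{1/2}+o(1).$$

For large $C_3$, this yields $P_0(\mathcal A)\le\delta+\omega+o(1)$. Hence $P(X_{\rm new}\in G)\le\delta+2\omega+o(1)$, as required.

**Part (ii)(b).** Let $j=\lceil n^{1/\alpha}\rceil$ and fix a small $\theta>0$. Use the block of $d=\lceil\theta j/\sqrt n\rceil$ indices starting at $j$. Since $\alpha<2$, we have $d\to\infty$. In (17), let $v$ be the normalized projection of $x$ onto this block.

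The block eigenvalues have relative spread $O(\theta/\sqrt n)$, so $\|\Gamma_v\|=O(\theta/\sqrt n)$. Also $n\tau_j=O(1)$. The Kullback–Leibler divergence from $P_0$ is thus $O(\theta^2)$. With probability tending to one over $x$, the target rises by at least a constant times $\theta\sqrt{d\tau_j}$, which has order $n^{1/(2\alpha)-3/4}$. Pinsker's inequality, with $\theta$ small, gives the claim.

**Part (ii)(c).** Let $d=\lceil n^{1/\alpha}\rceil$ and $v=\theta(nd)^{-1/2}\sum_{j\le d}g_j\psi_j/\sqrt{\tau_j}$. The operator $B+f\otimes v$ has finite envelopes. With probability tending to one over $x$, we have $\|v\|=O(\theta)$, the divergence is at most $\theta^2$, and the target rises by at least $\theta\sigma\sqrt{d/n}/2$. Again apply Pinsker's inequality with $\theta$ small.

**Part (iii).** Take $v=\theta\psi_j/\sqrt{n\tau_j}$. The total variation distance from $P_0$ is at most $\theta/2$, and the target rises by $\theta\sigma g_j/\sqrt n$. Almost surely $\sup_jg_j=\infty$, so $P(\Delta_n\ge y)\ge1-\delta-\theta/2$ for every $y$. Let $y\to\infty$ and then $\theta\to0$. ∎
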